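# Sharp Limits of Time-Varying Stepsizes in Distributed Gradient Tracking With Heterogeneous Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much time-varying stepsizes can speed up Distributed Gradient Tracking on quadratic costs, in the worst case over instances and initial conditions. Let $\sigma\in(0,1)$ bound the essential spectral radius of the consensus matrix and let $\eta$ bound the curvature dispersion. The convergence factor recently certified by Wang et al. is at least $\sqrt\sigma$ and tends to one as $\eta$ grows. For scalar costs, we show that sparse unit steps give error $\sigma^{2k/3}e^{O(\sqrt k)}$ for every $\eta$. A two-agent example proves that, for normalized stepsizes in $[0,1]$ and $\eta>\sqrt\sigma$, neither the exponent $2/3$ nor the order $\sqrt k$ of the overhead can be improved. This holds even for uncoordinated stepsizes chosen with full knowledge of the network and the curvatures, and the threshold $\sqrt\sigma$ is sharp. For vector costs whose average Hessian has $m$ distinct eigenvalues, the best factor over all common real stepsize sequences fixed in advance tends to $\sigma^{2/(m+2)}$ as $\eta\to\infty$. For $m\ge3$, commuting local Hessians admit a strictly better factor.

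## I. Introduction

Distributed gradient tracking (DGT) combines consensus on the decision variable with a dynamic estimate of the global gradient [2], [3]. Its speed depends strongly on the stepsize. The role of the network spectrum is analyzed in [4], [5], exact worst-case rates of two variants with constant stepsizes are derived in [6], and adaptive local stepsizes are proposed in [7].

The closest work is that of Wang et al. [1]. For scalar quadratics, they certify a stepsize using only the essential spectral radius $\sigma$ and the curvature dispersion $\eta$, and their adaptive rule converges to it. The certified factor equals $\sqrt\sigma$ for uniform curvatures and deteriorates with $\eta$. They leave general local Hessians open and suggest that these may require more conservative designs. This raises two questions: how much of the deterioration can stepsize design remove, and are general Hessians intrinsically harder?

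Answering them requires lower bounds for arbitrary products of DGT matrices, which the spectrum of a single matrix does not provide. For centralized gradient descent, both the gains [8], [9] and the limits [10], [11] of stepsize sequences have been studied. We know of no published sharp counterpart for the network dependence of DGT.

*Contribution:* All rates below are worst-case over initial conditions.

- For scalar costs, normalized stepsizes in $[0,1]$ and $\eta\ge\sqrt\sigma$, the optimal factor is exactly $\sigma^{2/3}$. It is strictly smaller for $\eta<\sqrt\sigma$. For $\eta>\sqrt\sigma$, an overhead $e^{\Theta(\sqrt k)}$ is necessary and sufficient (Theorems 1–3).
- If the average Hessian has $m$ distinct eigenvalues, the optimal factor of predetermined common real stepsizes is $\sigma^{2/(m+2)}(1-O(\eta^{-1/2}))$ (Theorem 4). For $m\ge3$ and large $\eta$, this separates general from commuting Hessians (Proposition 1).
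- In dimension $d$, a distributed rule that uses neither $\sigma$ nor $\eta$ has factor at most $\sigma^{2/(d+2)}$ (Theorem 5).

Our schedule combines two known ideas: reciprocal eigenvalues as stepsizes in Richardson's iteration (see [8]), and repeated or increasingly many consensus rounds between gradient steps [12], [13]. The contribution lies in the exact exponents and the matching lower bounds. The proof of Theorem 4 evaluates a determinant at an unphysical parameter, in the spirit of Herman's method for Lyapunov exponents [14].

*Organization:* Section II states the problem. Sections III and IV treat scalar and vector costs. Section V gives the distributed rule, Section VI compares with [1], and Section VII concludes.

## II. Setup and Problem Formulation

### A. Quadratic Costs and the DGT Recursion

Fix $\sigma\in(0,1)$ and consider $N\ge2$ agents.

**Assumption 1.** The consensus matrix $W$ is symmetric and doubly stochastic with positive diagonal, and $\|W-\mathbf 1\mathbf 1^\top/N\|\le\sigma$.

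**Assumption 2.** Agent $i$ holds $f_i(x)=\frac12(x-b_i)^\top H_i(x-b_i)$ on $\mathbb R^d$, with $H_i\succ0$.

Let $x^\star$ minimize $\sum_if_i$, and set $H=\operatorname{diag}(H_1,\dots,H_N)$ and $\bar H=\frac1N\sum_iH_i$. The *dispersion* is $\max_i\|\bar H^{-1/2}H_i\bar H^{-1/2}-I\|$. It agrees with that of [1] for $d=1$ and never exceeds $N-1$.

Omitting Kronecker products with $I_d$, the recursion studied in [1] is

$$x_{k+1}=W(x_k-\boldsymbol\alpha_ky_k),\qquad y_{k+1}=Wy_k+H(x_{k+1}-x_k),\tag{1}$$

where $\boldsymbol\alpha_k=\operatorname{diag}(\alpha_{1,k},\dots,\alpha_{N,k})$. We initialize $y_{i,0}=\nabla f_i(x_{i,0})$ with arbitrary $x_0$.

Let $\tilde x_k=x_k-\mathbf 1\otimes x^\star$. Choose an orthogonal matrix $[v\ \ U]$ with $v=\mathbf 1/\sqrt N$ and $\Lambda=U^\top WU$ diagonal. The quantity $v^\top(y_k-H\tilde x_k)$ is conserved by (1) and is initially zero. The trajectory is therefore described by the reduced state

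$$z_k=(e_k,p_k,q_k)=(v^\top\tilde x_k,\ U^\top\tilde x_k,\ U^\top y_k).$$

Every $z_0$ arises from some $x_0$ and $b_1,\dots,b_N$. We write $z_{k+1}=A(\boldsymbol\alpha_k)z_k$ and $z_k=\Phi_kz_0$, where $A$ is affine in the stepsizes. For a common stepsize $\alpha$, with $\delta=U^\top Hv$ and $\Gamma=U^\top HU$,

$$\begin{aligned}e^+&=(I-\alpha\bar H)e-\alpha\delta^\top p,\\ p^+&=\Lambda(p-\alpha q),\\ q^+&=\Lambda q+\delta(e^+-e)+\Gamma(p^+-p).\end{aligned}\tag{2}$$

Throughout, $c$ and $C$ denote positive constants that do not depend on time and may change between lines.

### B. Problem Statement: The Best Stepsize Sequence

The convergence factor of a sequence is

$$\rho(\boldsymbol\alpha;W,H)=\sup_{z_0}\ \limsup_{k\to\infty}\|\tilde x_k\|^{1/k}.$$

The following lemma transfers lower bounds from the reduced state to the optimization error.

**Lemma 1.** Let $r>\sigma$ and $G\ge1$. If $\|\tilde x_k\|\le Gr^k\|z_0\|$ for all $k\le K$, then $\|z_k\|\le CGr^k\|z_0\|$ for all $k\le K$, where $C$ depends only on $r,\sigma,H$. In particular, $\|\Phi_k\|=O(r^k)$ whenever $r>\max\{\sigma,\rho(\boldsymbol\alpha;W,H)\}$.

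*Proof.* For any stepsizes, $q_{k+1}=\Lambda q_k+U^\top H(\tilde x_{k+1}-\tilde x_k)$. Summing a geometric series gives

$$\|q_k\|\le\Big(1+\frac{(1+r)\|H\|}{r-\sigma}\Big)Gr^k\|z_0\|.$$

Also $\|(e_k,p_k)\|=\|\tilde x_k\|$. For the last claim, apply the bound to a basis of initial states. ∎

**Problem 1.** Determine

$$\rho^\star(\sigma,\eta,\bar H)=\inf_{(\alpha_k)\subset\mathbb R}\ \sup_{(W,H)}\rho(\alpha;W,H),$$

where the stepsizes are common to all agents. The supremum runs over instances of any size that satisfy Assumptions 1 and 2, with average Hessian $\bar H$ and dispersion at most $\eta$.

For $d=1$ we rescale so that $\bar H=1$. Then $\alpha$ is the normalized stepsize of [1], whose certified value lies in $(0,1]$. We write $\rho^\star_{[0,1]}(\sigma,\eta)$ for the scalar value of Problem 1 under the constraint $\alpha_k\in[0,1]$.

## III. Optimal Stepsize Sequences for Scalar Costs

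### A. A Two-Agent Lower Bound

For $\eta\in(0,1)$ and $\nu=(1-\sigma)/2$, consider

$$W=\begin{bmatrix}\nu&1-\nu\\1-\nu&\nu\end{bmatrix},\qquad H=\operatorname{diag}(h_1,h_2)=\operatorname{diag}(1+\eta,\,1-\eta).\tag{3}$$

The reduced state has three dimensions. We show that no admissible step multiplies volumes by less than $\sigma^2$.

**Theorem 1 (Lower bound for arbitrary stepsizes).** Let $B>0$ satisfy $B(1-\eta^2)\le1-\sigma$. On instance (3), every sequence with $\alpha_{i,k}\in[0,B]$ has the following properties.

(a) $\rho(\boldsymbol\alpha;W,H)\ge\sigma^{2/3}$.

(b) If $B(1-\eta^2)<1-\sigma$, there is $c=c(\sigma,\eta,B)>0$ such that, for every $K$,

$$\max_{k\le K}\ \max_{\|z_0\|=1}\ \sigma^{-2k/3}\|\tilde x_k\|\ \ge\ c\,e^{c\sqrt K}.$$

For $B=1$, the two conditions read $\eta\ge\sqrt\sigma$ and $\eta>\sqrt\sigma$.

*Proof.* (a) The matrix of (1), acting on $(\tilde x,y)$, factors as

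$$\begin{bmatrix}I&0\\H&I\end{bmatrix}\begin{bmatrix}W&0\\0&I\end{bmatrix}\begin{bmatrix}I&-\boldsymbol\alpha\\-H&W\end{bmatrix}.$$

The map $A(\boldsymbol\alpha)$ is its restriction to the kernel of a conserved linear functional, so the two have the same determinant. Hence

$$\det A(\boldsymbol\alpha)=\det W\,\det(W-H\boldsymbol\alpha)=\sigma(\sigma+\varphi),$$

where $\varphi=\nu(h_1\alpha_1+h_2\alpha_2)-(1-\eta^2)\alpha_1\alpha_2$. Put

$$c_0=\min\big\{\nu(1-\eta),\ \tfrac12\big(1-\sigma-B(1-\eta^2)\big)\big\}\ge0 .$$

The function $\varphi-c_0(\alpha_1+\alpha_2)$ is affine in each variable and nonnegative at the four corners of $[0,B]^2$. It is therefore nonnegative on the square, and

$$\det A(\boldsymbol\alpha_k)\ge\sigma^2+c_0\sigma\ell_k,\qquad \ell_k:=\alpha_{1,k}+\alpha_{2,k}.\tag{4}$$

Thus $\|\Phi_k\|^3\ge\det\Phi_k\ge\sigma^{2k}$. Since $\sigma^{2/3}>\sigma$, Lemma 1 gives (a).

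(b) Now $c_0>0$. Let $G=\max_{k\le K}\sigma^{-2k/3}\|\Phi_k\|\ge1$ and $S=\sum_{k<K}\ell_k$. Since $\ell_k\le2B$, (4) yields $G^3\ge e^{cS}$, that is,

$$S\le C\log G.\tag{5}$$

Next we show that long windows of small steps also force $G$ to be large. By (2), $A(0)$ has eigenvalues $1,-\sigma,-\sigma$. Hence $1\le\|A(0)^L\|\le M$ for some $M$ and all $L$. Moreover, $\|A(\boldsymbol\alpha_k)-A(0)\|\le C\ell_k$. Expanding the transition matrix $\Psi$ of a window of length $L$ around $A(0)^L$ gives

$$\|\Psi-A(0)^L\|\le M\big(e^{CM\sum\ell_k}-1\big),$$

with the sum taken over the window. So there is $S_0>0$ such that $\|\Psi\|\ge1/2$ whenever this sum is at most $S_0$.

Set $n=\lfloor S/S_0\rfloor+1$ and $L=\lfloor K/n\rfloor$. Among $n$ disjoint windows of length $L$ in $[0,K)$, some window $[k,k+L)$ has sum at most $S_0$. The smallest singular value of $\Phi_k$ is at least $\det\Phi_k/\|\Phi_k\|^2\ge\sigma^{2k/3}/G^2$. Therefore

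$$G\sigma^{2(k+L)/3}\ge\|\Psi\Phi_k\|\ge\frac{\sigma^{2k/3}}{2G^2},$$

which gives $L\le C(1+\log G)$. By (5), $n\le C(1+\log G)$ as well. Consequently

$$K<n(L+1)\le C(1+\log G)^2 .$$

Lemma 1 with $r=\sigma^{2/3}$ turns this bound on $G$ into the claim. ∎

**Remark 1 (Rules that observe the iterates).** Take three copies of (3), so that $d=3$ and $H_i=h_iI_3$. Initialize the reduced states of the three coordinates at the standard basis of $\mathbb R^3$. Whatever stepsizes are realized, these three states form the matrix $\Phi_k$. Both bounds of Theorem 1 then hold along this single trajectory, for every feedback rule with values in $[0,B]$.

**Remark 2 (Scope).** The worst case over $z_0$ matters. If $d=1$, $p_0=0$ and $\bar H$ is known exactly, one unit step followed by zero steps gives factor at most $\sigma$, by (2). The bound is also specific to recursion (1). A ratio of two consensus iterations, as in [15], solves scalar quadratics with factor at most $\sigma$.

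### B. A Sparse Schedule That Attains the Bound

An *epoch* of length $T$ is one step with common stepsize $\alpha>0$, followed by $T-1$ steps with stepsize zero.

**Lemma 2.** The powers of $A(0)$ are bounded. An epoch maps $(e,p,q)$ to $(e',p',q')$ with

$$\begin{aligned}e'&=(I-\alpha\bar H)e-\alpha\delta^\top p,\\ \|p'\|&\le\sigma^T(\|p\|+\alpha\|q\|),\\ \|q'\|&\le\alpha\|\delta\bar H\|\sigma^{T-1}\|e\|+CT\sigma^T(\|p\|+\|q\|),\end{aligned}\tag{6}$$

where $C$ depends only on $\sigma$ and on upper bounds for $\alpha$ and $\|H\|$.

*Proof.* By (2), $n$ zero steps fix $e$, map $p$ to $\Lambda^np$, and map $q$ to

$$\Lambda^nq+\sum_{l<n}\Lambda^{n-1-l}\Gamma(\Lambda-I)\Lambda^lp .$$

The norm of this vector is at most $\sigma^n\|q\|+2n\sigma^{n-1}\|\Gamma\|\|p\|$. Compose these bounds, for $n=T-1$, with one step of (2). ∎

Lemma 2 explains the exponent $2/3$. For $d=1$ and $\alpha=1$, the dominant part of the error circulates as $e\to q\to p\to e$, and it contracts in two epochs out of three. We state the resulting bound in every dimension.

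**Theorem 2 (Sparse schedule).** Let Assumptions 1 and 2 hold. Let the list $\mu_1,\dots,\mu_m>0$ contain every eigenvalue of $\bar H$, and extend it periodically to all integer indices. Suppose that $\alpha_{i,k}=0$ unless $k$ is a perfect square, and that

$$\alpha_{i,j^2}=1/\mu_j+O(\sigma^{4j}).$$

Then there is $C$, depending on the instance and the schedule, such that

$$\|\Phi_k\|\le Ce^{C\sqrt k}\,\sigma^{2k/(m+2)}\qquad\text{for all }k.$$

*Proof.* See Appendix A. ∎

For $m=1$, this matches both parts of Theorem 1.

### C. The Critical Dispersion

**Theorem 3 (Sharp threshold).** If $\eta\ge\sqrt\sigma$, then $\rho^\star_{[0,1]}(\sigma,\eta)=\sigma^{2/3}$. If $\eta<\sqrt\sigma$, then $\rho^\star_{[0,1]}(\sigma,\eta)<\sigma^{2/3}$.

*Proof.* The first claim follows from Theorem 2 and from Theorem 1(a) with $B=1$ and dispersion $\sqrt\sigma$.

For the second, monotonicity in $\eta$ lets us assume $\eta>0$. Repeat epochs of a fixed length $T$ with $\alpha=1$. Every admissible instance has $\|H\|\le2$ and $\|\delta\|=\|U^\top(H-I)v\|\le\eta$. Put

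$$\gamma=(\eta^2\sigma^{2T-1})^{1/3},\qquad V=\max\Big\{|e|,\ \frac\eta\gamma\|p\|,\ \frac{\eta\sigma^T}{\gamma^2}\|q\|\Big\}.$$

Take $T$ large enough that $\sigma^T\le\gamma$. By (6), after one epoch the three terms are at most $\gamma V$, $(\gamma+\sigma^T)V$ and $(\gamma+2CT\sigma^T)V$. Each epoch thus multiplies the norm $V$ by at most

$$\sigma^{2T/3}\Big[(\eta^2/\sigma)^{1/3}+CT\sigma^{T/3}\Big],$$

where $C$ depends only on $\sigma$. The bracket is below one for large $T$, uniformly over the instances. ∎

## IV. Optimal Stepsize Sequences for General Hessians

Fix $\bar H\succ0$ with exactly $m$ distinct eigenvalues $\mu_1,\dots,\mu_m$, and put $\varepsilon=\frac12\min_j\mu_j$. We construct instances in which $m$ consensus modes interact with a single disagreement mode. The volume contraction $\sigma^2$ must then be shared among $m+2$ dimensions.

### A. A Family of Hard Instances

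**Lemma 3 (Realization).** Let $\zeta\in\mathbb R^m\setminus\{0\}$ and $\kappa>\varepsilon$ satisfy

$$a:=\frac{\|\zeta\|^2}{\kappa-\varepsilon}\le\varepsilon,\qquad Z:=\frac{\kappa-\varepsilon}{\|\zeta\|}\ge\frac2{1-\sigma}.$$

There is an instance with $W\succeq0$, average Hessian $\bar H$ and $N\le Z^2+4$ such that $\|\Phi_k\|\ge\|\Psi_k\|$ for every common stepsize sequence. Here $\Psi_k$ is the $k$-step transition matrix of the following system on $\mathbb R^m\times\mathbb R\times\mathbb R$, with $D=\operatorname{diag}(\mu_1,\dots,\mu_m)$:

$$\begin{aligned}e^+&=(I-\alpha D)e-\alpha\zeta p,\\ p^+&=\sigma(p-\alpha q),\\ q^+&=\sigma q+\zeta^\top(e^+-e)+\kappa(p^+-p).\end{aligned}\tag{7}$$

*Proof.* We first build the network. Let $n=\lceil Z^2\rceil$, $N=n+3$, and

$$s=\Big(Z,\ \tau,\ \underbrace{-\tfrac{Z+\tau}n,\dots,-\tfrac{Z+\tau}n}_{n},\ 0\Big)\perp\mathbf 1 .$$

At $\tau=0$ we have $\|s\|^2\le n+1<N$. At $\tau=2$ we have $\|s\|^2>Z^2+4>N$. Choose $\tau\in(0,2)$ with $\|s\|^2=N$ and set

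$$W=(\mathbf 1\mathbf 1^\top+\sigma ss^\top)/N .$$

All entries of $W$ are positive, because $s_is_j\ge-Z(Z+2)/n\ge-(1+2/Z)>-1/\sigma$. Its eigenvalues are $1,\sigma,0,\dots,0$, and $u=s/\sqrt N$ is a unit eigenvector for $\sigma$.

We now build the Hessians. Pick one unit eigenvector of $\bar H$ for each $\mu_j$ and identify their span $E$ with $\mathbb R^m$. With $g=\zeta/\|\zeta\|\in E$, set

$$H_1=\varepsilon I+Na\,gg^\top,\qquad H_N=\varepsilon I+N(\bar H-\varepsilon I-a\,gg^\top),$$

and $H_i=\varepsilon I$ otherwise. These matrices are positive definite since $a\le\varepsilon$, and their average is $\bar H$. Moreover,

$$u^\top Hv=Za\,gg^\top=g\zeta^\top,\qquad (u^\top Hu)\,g=(\varepsilon+Z^2a)g=\kappa g .$$

In (2), the components of $p$ along $\ker W$ stay zero if they start at zero. The components of $q$ along $\ker W$ influence nothing. Start with $e\in E$ and with both disagreement vectors proportional to $u\otimes g$. Then $e$ and the two coefficients along $u\otimes g$ obey (7). Hence $\Psi_k$ is a compression of $\Phi_k$. ∎

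**Lemma 4 (Affine determinant).** There are constants $t_0,C_1>0$, a real polynomial $\psi$, and parameters $(\zeta(t),\kappa(t))$, all depending only on $\sigma$ and $\bar H$, with the following property. For every $t\ge t_0$, Lemma 3 applies with $N\le C_1t$, and the one-step matrix of (7) has determinant

$$\sigma^2\big(1+t\,\psi(\alpha)\big)\qquad\text{for all }\alpha\in\mathbb R .$$

*Proof.* Let $\pi(\alpha)=\prod_l(1-\alpha\mu_l)$ and $\pi_j(\alpha)=\prod_{l\ne j}(1-\alpha\mu_l)$. Replacing $q^+$ by $q^+-\zeta^\top e^+-\kappa p^+$ preserves the determinant, which therefore equals

$$\det\begin{bmatrix}I-\alpha D&-\alpha\zeta&0\\0&\sigma&-\sigma\alpha\\-\zeta^\top&-\kappa&\sigma\end{bmatrix}=\sigma\Big[(\sigma-\alpha\kappa)\pi-\alpha^2\sum_j\zeta_j^2\pi_j\Big].\tag{8}$$

To obtain the equality, add $\alpha$ times the last row to the preceding one and expand along the last column.

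Put $\mu_\Sigma=\sum_j\mu_j$. The polynomial $1-(1+\alpha\mu_\Sigma)\pi$ has degree at most $m+1$ and is divisible by $\alpha^2$. Since the $\mu_j$ are distinct, the $\pi_j$ form a basis of the polynomials of degree at most $m-1$. Hence there are real numbers $\omega_j$ with

$$(1+\alpha\mu_\Sigma)\pi+\alpha^2\sum_j\omega_j\pi_j=1.\tag{9}$$

For large $t$, define

$$\zeta_j(t)=\sqrt{t-\sigma\omega_j},\qquad\kappa(t)=\frac{2mt}{\varepsilon}-\sigma\mu_\Sigma .$$

Substituting into (8) and using (9) gives the stated determinant, with

$$\psi=-\frac1\sigma\Big(\frac{2m}\varepsilon\alpha\pi+\alpha^2\sum_j\pi_j\Big).$$

As $t\to\infty$, we have $a\to\varepsilon/2$ and $Z^2/t\to4m/\varepsilon^2$. This provides $t_0$ and $C_1$. ∎

### B. The Optimal Exponent

At $t=0$ the determinant equals $\sigma^2$ for every stepsize, but this value of $t$ corresponds to no instance. We reach it by extrapolation, using the Remez inequality [16, Theorem 5.1.1]:

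> If a real polynomial $P$ of degree at most $k$ satisfies $|P|\le1$ on a subset $X$ of a compact interval $I$, and $X$ has Lebesgue measure $|X|>0$, then $|P|\le\mathcal T_k(2|I|/|X|-1)$ on $I$.

Here $\mathcal T_k$ is the Chebyshev polynomial, and $\mathcal T_k(\xi)\le(\xi+\sqrt{\xi^2-1})^k$ for $\xi\ge1$.

**Theorem 4 (Optimal exponent).** Let $\bar H\succ0$ have exactly $m$ distinct eigenvalues. There are $C$ and $\eta_0$, depending only on $\sigma$ and $\bar H$, such that for all $\eta\ge\eta_0$,

$$\Big(1-\frac C{\sqrt\eta}\Big)\sigma^{2/(m+2)}\ \le\ \rho^\star(\sigma,\eta,\bar H)\ \le\ \sigma^{2/(m+2)}.$$

The lower bound remains valid if only positive semidefinite $W$ are allowed.

*Proof.* The upper bound follows from Theorem 2.

For the lower bound, fix a real sequence $(\alpha_k)$ and assume $t_1:=\eta/C_1>t_0$. For $t\in[t_0,t_1]$, the instances of Lemma 4 have dispersion at most $N-1\le\eta$. Let $\bar\rho$ be the supremum of their convergence factors, which we may assume finite. Take $r>\max\{\sigma,\bar\rho\}$ and put

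$$R=\frac{r^{m+2}}{\sigma^2},\qquad F_k(t)=\prod_{l<k}\big(1+t\,\psi(\alpha_l)\big).$$

The polynomial $F_k$ has degree at most $k$, and $F_k(0)=1$. For each $t\in[t_0,t_1]$, Lemmas 1, 3 and 4 give

$$\sigma^{2k}|F_k(t)|=|\det\Psi_k|\le\|\Phi_k\|^{m+2}=O(r^{(m+2)k}).$$

The closed sets

$$X_n=\{t\in[t_0,t_1]:|F_k(t)|\le nR^k\text{ for all }k\}$$

therefore increase to $[t_0,t_1]$, and $|X_n|\to t_1-t_0$. For large $n$, the Remez inequality on $I=[0,t_1]$ yields

$$1=F_k(0)\le nR^k\,\mathcal T_k\big(2t_1/|X_n|-1\big).$$

Take $k$th roots, let $k\to\infty$, and then let $n\to\infty$. We obtain

$$R\ge\chi:=\frac{\sqrt{t_1}-\sqrt{t_0}}{\sqrt{t_1}+\sqrt{t_0}}\ge1-2\sqrt{C_1t_0/\eta}.$$

Since $r$ was arbitrary, $\max\{\sigma,\bar\rho\}\ge(\chi\sigma^2)^{1/(m+2)}\ge\chi\sigma^{2/(m+2)}$. For large $\eta$ the last quantity exceeds $\sigma$, so it bounds $\bar\rho$ from below. ∎

The case $m=1$ complements Theorem 1. As $\eta\to\infty$, the barrier $\sigma^{2/3}$ persists for predetermined common stepsizes that are negative or unbounded, and for networks without negative eigenvalues.

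### C. Commuting Hessians Are Strictly Easier

**Proposition 1.** Let Assumptions 1 and 2 hold, let the $H_i$ commute pairwise, and let $m\ge2$. The schedule with $\alpha_{j^2}=1/\mu_j$, and $\alpha_k=0$ otherwise, has convergence factor at most $\sigma^{\min\{1/2,\,2/m\}}$.

*Proof.* See Appendix B. ∎

For $m\ge3$ we have $\min\{1/2,2/m\}>2/(m+2)$. By Theorem 4, when $\eta$ is large, no predetermined common sequence matches this factor on all instances with the same $\sigma$, $\eta$ and $\bar H$. In this regime general Hessians are intrinsically harder for DGT.

## V. Distributed Uncoordinated Stepsizes

The sparse schedule needs only the eigenvalues of $\bar H$, and Theorem 2 tolerates errors in them. Of the three estimators used in [1], only the one for the average curvature is therefore needed.

**Algorithm 1.** Agent $i$ sets $\widehat H_{i,0}=H_i$. At each time $k$ it does the following.

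1. If $k=j^2$, it sets $\alpha_{i,k}$ to the reciprocal of the $(1+(j\bmod d))$-th smallest eigenvalue of $\widehat H_{i,k}$. Otherwise it sets $\alpha_{i,k}=0$.
2. It performs (1) and updates $\widehat H_{i,k+1}=\sum_lw_{il}\widehat H_{l,k}$.

**Theorem 5 (Convergence of Algorithm 1).** Under Assumptions 1 and 2, there is an instance-dependent $C$ such that

$$\|\tilde x_k\|\le Ce^{C\sqrt k}\sigma^{2k/(d+2)}\|z_0\|\qquad\text{for all }k.$$

*Proof.* Consensus gives $\|\widehat H_{i,k}-\bar H\|\le C\sigma^k$. By Weyl's inequality, the ordered eigenvalues obey the same bound. They stay bounded away from zero, because $\widehat H_{i,k}$ is a convex combination of the $H_l$. The stepsize error at time $j^2$ is thus $O(\sigma^{j^2})=O(\sigma^{4j})$. Apply Theorem 2 to the list of all $d$ eigenvalues, counted with multiplicity. ∎

## VI. Comparison With the Certified Radius

Every radius $r$ certified in [1] is at least $\sqrt\sigma$, by Lemma 2 of that paper. The certificate [1, Lemma 3] also requires

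$$\frac{\beta^2\eta^2}{r-|1-\beta|}\cdot\frac{\sigma(1+r)}{(r-R_T)^2}<1,$$

where $\beta$ is the normalized stepsize, $R_T\ge\sigma$, and $\max\{|1-\beta|,R_T\}<r<1$. Since $\beta^2/(r-|1-\beta|)\ge4(1-r)$, it follows that

$$1-r^2<\frac{(1-\sigma)^2}{4\sigma\eta^2}.$$

For $\sigma=0.9$ and $\eta=3$, the certified radius therefore exceeds $0.9998$. Algorithm 1 has factor at most $0.9^{2/3}\approx0.932$ on every such scalar instance. This is below even the best constant-stepsize factor for uniform curvatures, $\sqrt{0.9}\approx0.949$. The comparison is asymptotic: when $\eta$ is large, the short early epochs can amplify the error.

## VII. Conclusion

For scalar quadratics, stepsize design can remove the dispersion from the asymptotic guarantee of DGT. With normalized stepsizes in $[0,1]$ and $\eta\ge\sqrt\sigma$, the improvement stops exactly at $\sigma^{2/3}$. For general Hessians and predetermined common stepsizes, the limit at large dispersion is $\sigma^{2/(m+2)}$.

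Three values remain undetermined: the scalar optimum for $0<\eta<\sqrt\sigma$, the exact optimum at finite $\eta$ for $m\ge2$, and the optimal exponent for commuting Hessians with $m\ge2$.

## Appendix A: Proof of Theorem 2

Assume $\|z_0\|\le1$, and write $(e_j,p_j,q_j)$ for the state at time $j^2$. Set

$$T_j=2j+1,\qquad\theta=\frac2{m+2},\qquad r_j=\sigma^{\theta j^2},\qquad\epsilon_j=\sigma^{(1-\theta)T_j}.$$

Then $\sigma^{T_j}r_j=\epsilon_jr_{j+1}$. The ratio $\epsilon_j/\epsilon_{j+1}$ is constant, and $T_j\epsilon_j$ is bounded. Define

$$V_j=r_j^{-1}\max\big\{\|e_j\|,\ \|q_j\|/\epsilon_j,\ \|p_j\|/\epsilon_j^2\big\}.$$

Because $A$ is affine and the powers of $A(0)$ are bounded, the stepsize errors change the outcome of epoch $j$ by at most

$$C\sigma^{2T_j}r_jV_j\le C\epsilon_j^2r_{j+1}V_j.$$

Adding this term to (6) gives

$$\|p_{j+1}\|\le C\epsilon_j^2r_{j+1}V_j,\qquad \|q_{j+1}\|\le C(1+T_j\epsilon_j)\,\epsilon_jr_{j+1}V_j,$$

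and

$$e_{j+1}=(I-\bar H/\mu_j)e_j+\xi_j,\qquad\|\xi_j\|\le C\epsilon_j^2r_jV_j .$$

Any $m$ consecutive matrices $I-\bar H/\mu_j$ multiply to zero, since $\bar H$ is diagonalizable and the list contains its eigenvalues. For $j\ge m-1$, it follows that

$$\|e_{j+1}\|\le C\sum_{l=j-m+1}^{j}\epsilon_l^2r_lV_l .$$

The choice of $\theta$ gives $2(1-\theta)=m\theta$. Since $l+m\ge j+1$ in the sum,

$$\epsilon_l^2r_l=\sigma^{\theta(l^2+2ml+m)}\le C\sigma^{\theta(l+m)^2}\le Cr_{j+1}.$$

Together these bounds give $V_{j+1}\le C\max_{l\le j}V_l$. Enlarging $C$ covers the finitely many $j<m-1$, so $V_j\le C^{j+1}$ for all $j$.

Finally, for $j^2\le k<(j+1)^2$ we have $\|z_k\|\le C\|z_{j^2}\|\le Cr_jV_j$ and $r_j\le\sigma^{\theta k-2j}$. As $j\le\sqrt k$, the theorem follows. ∎

## Appendix B: Proof of Proposition 1

Put $\theta=\min\{1/2,2/m\}$. A common orthonormal eigenbasis splits (1) into scalar instances. Consider one of them, with average curvature $\mu_l$.

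By (6), each epoch bounds the vector $(|e|,\|p\|,\|q\|)$ through a nonnegative $3\times3$ matrix. Expand the product of the first $J$ such matrices over words $s_0\cdots s_J$ in the letters $e,p,q$. Transition $j$, from $s_j$ to $s_{j+1}$, has weight at most $C$ if $s_{j+1}=e$, and at most $C(2j+1)\sigma^{2j+1}$ otherwise. The transitions $e\to p$ and $q\to e$ have weight zero. So does $e\to e$ when $j\equiv l\pmod m$, and we call these indices $j$ *marked*.

Fix a word of nonzero weight. Every marked transition touches a maximal run of letters other than $e$. A run enclosed by two letters $e$ starts with $q$ and ends with $p$, so its length $n$ is at least two. It touches $n+1$ consecutive transitions, and the number of marked ones among them is at most

$$\lfloor n/m\rfloor+1\le\max\{n/2,\ 2n/m\}=\frac n{m\theta}.$$

The subword $s_i\cdots s_J$ has at least $(J-i)/m-1$ marked transitions. At most two of its runs are not enclosed, and each of those exceeds the displayed bound by at most one. The subword therefore has at least $\theta(J-i)-C$ letters other than $e$. Summing over $i=1,\dots,J$ gives

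$$\sum_{j\ge1:\ s_j\ne e}(2j-1)\ge\theta J^2-CJ .$$

There are $3^{J+1}$ words, so $\|\Phi_{J^2}\|\le(CJ)^J\sigma^{\theta J^2}$ for $J\ge1$. Intermediate times are handled as in Appendix A, and taking $k$th roots proves the claim. ∎
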